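\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Recovering high-index saddle dynamics via two projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A widely used scheme for high-index saddle dynamics (HiSD) omits the Lagrangian multiplier terms and applies the Gram-Schmidt process instead. Zhang, Zhang and Zheng proved that this scheme nevertheless satisfies the explicit Euler equations of HiSD up to a residual $O(\tau)$, where $\tau$ is the time step. We give a short proof. Two orthogonal projections turn the defining properties of a Gram-Schmidt vector into an exact identity that already has the form of HiSD, and the Pythagorean theorem controls the remainder. The argument needs no induction over the directional vectors and no differentiation or series expansion. If the energy is $C^2$ with an $L$-Lipschitz gradient, $\gamma$ is the relaxation parameter of the directional vectors and $\tau\le 1/(2\gamma L)$, then the residual of each vector is at most $22\gamma^2L^2\tau$, whatever the index, the dimension and the number of steps. Under the Lipschitz and growth assumptions of the original work and for small $\tau$, the same lemma also recovers the constrained HiSD on the sphere and yields first-order error estimates for both schemes on finite time intervals.
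\end{abstract}

\section{Introduction}
The saddle points of an energy landscape describe the transitions between its stable states, and computing them is a basic task in physics and chemistry. The index of a nondegenerate saddle point is the number of negative eigenvalues of its Hessian. To locate an index-$k$ saddle point of a $C^2$ energy $E$ on $\mathbb R^d$, the high-index saddle dynamics (HiSD) of Yin, Zhang and Zhang \cite{YinSISC} evolves a state $x$ together with orthonormal directional vectors $v_1,\dots,v_k$:
\begin{equation}\label{hisd}
\frac{dx}{dt}=\mathcal S,\qquad \frac{dv_i}{dt}=\mathcal R_i+\mathcal L_i,\quad 1\le i\le k,
\end{equation}
where
\begin{equation}\label{terms}
\begin{gathered}
\mathcal S:=\beta\Big(I-2\sum_{j=1}^k v_jv_j^\top\Big)F(x),\qquad \mathcal R_i:=\gamma J(x)v_i,\\
\mathcal L_i:=-\gamma\Big(v_iv_i^\top+2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i.
\end{gathered}
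\end{equation}
Here $F=-\nabla E$, $J=-\nabla^2E$ and $\beta,\gamma>0$. The term $\mathcal R_i$ drives $v_i$ toward the unstable subspace, and the Lagrangian multiplier term $\mathcal L_i$ keeps the vectors orthonormal.

\subsection{Motivation}
Starting from $x_0$ and orthonormal $v_{1,0},\dots,v_{k,0}$, the scheme of Yin, Yu and Zhang \cite{YinSCM}, in the form analyzed in \cite{ZZZ}, computes
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
&x_n=x_{n-1}+\tau\mathcal S^{n-1},\\
&\tilde v_{i,n}=v_{i,n-1}+\tau\mathcal R_i^{n-1},&&1\le i\le k,\\
&v_{i,n}=\operatorname{GramSchmidt}(v_{1,n},\dots,v_{i-1,n};\tilde v_{i,n}),&&1\le i\le k.
\end{aligned}
\right.
\end{equation}
A superscript $n-1$ means that a quantity in \eqref{terms} is evaluated at $(x_{n-1},v_{1,n-1},\dots,v_{k,n-1})$.

If $\tau\mathcal L_i^{n-1}$ is added to the second line, the orthonormalization is a correction of size $O(\tau^2)$; that scheme is analyzed in \cite{Z3}. In \eqref{scheme} the correction has size $O(\tau)$. The main theorem of Zhang, Zhang and Zheng \cite[Theorem 2.1]{ZZZ} identifies it as $\tau\mathcal L_i^{n-1}+O(\tau^2)$. Their proof first bounds $v_{i,n}-v_{i,n-1}$ by induction on $i$, then expands the normalizing factor and sorts the six resulting terms. A second calculation of the same kind treats the sphere.

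The first-order formula itself is classical. Oja and Karhunen \cite{OK} obtained it, with the same factor $2$, by expanding the Gram-Schmidt process in a stochastic eigenvector iteration. It is also the vector field of the continuous QR method \cite{DRV} and the derivative of the orthogonal factor in the QR factorization \cite[Example 8.1.5]{AMS}. In \cite[Section 2.3]{YinSCM} its coefficients are derived in continuous time from a triangular ansatz.

The derivative of the QR factorization gives the shortest earlier route to the theorem that we know. One shows that the factorization is smooth, differentiates it, and solves the linearized equations by splitting a matrix into skew-symmetric and triangular parts. One then bounds the Taylor remainder uniformly, by compactness or by a further estimate. An explicit estimate of this type, for tangent increments and in the Frobenius norm, is \cite[Lemma A.3]{JMSZ}. Our aim is a proof that needs none of these steps.

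\subsection{Contribution}
\begin{itemize}
\item[\textbf{(i)}] We prove the recovery theorem of \cite{ZZZ} from one exact identity for a single Gram-Schmidt vector, namely \eqref{identity}. The identity does not involve the other new vectors, so there is no recursion to resolve, and the normalizing factor is never computed. Under Assumption A below, which is that of \cite{ZZZ}, and for $\tau\le1/(2\gamma L)$, the residual has an explicit bound independent of $k$, $d$ and $n$ (Theorem \ref{main}).

\item[\textbf{(ii)}] The constrained HiSD on the unit sphere \cite{CHiSD}, taken with $\beta=\gamma=1$ as in \cite{ZZZ}, is
\begin{equation}\label{chisd}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\mathcal S-xx^\top F(x),\\
\frac{dv_i}{dt}&=\mathcal R_i+\mathcal L_i-xx^\top J(x)v_i+xv_i^\top F(x),\quad 1\le i\le k.
\end{aligned}
\right.
\end{equation}
Under Assumption A and for $\tau\le1/(6L)$, its recovery \cite[Theorem 4.1]{ZZZ} follows from the same lemma once $x$ is placed in front of the directional vectors (Theorem \ref{cmain}).
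\end{itemize}
What we contribute is the proof and the explicit constants; the recovery theorems and the error estimates are due to \cite{ZZZ}. The two relations behind \eqref{identity} are a form of the duality in subspace iteration \cite{Watkins}: when a subspace is mapped by an invertible matrix, its orthogonal complement is mapped by the inverse transpose.

\section{Recovery of HiSD}\label{sec2}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\medskip\noindent\textbf{Assumption A.} For some $L>0$ and all $x,y\in\mathbb R^d$,
\[
\|J(x)-J(y)\|+\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F(x)\|\le L(1+\|x\|).
\]
Since $J$ is the Jacobian of the $L$-Lipschitz map $F$, we have $\|J(x)\|\le L$ for all $x$. This is the only consequence of Assumption A used in this section.

Given linearly independent $w_1,\dots,w_k$, the Gram-Schmidt process defines $q_i$ by normalizing $w_i-\sum_{j<i}(w_i^\top q_j)q_j$. We use only its defining properties: the $q_i$ are orthonormal, and
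\begin{equation}\label{gs}
q_i^\top w_j=0\ \ (j<i),\qquad q_i\in\operatorname{span}\{w_1,\dots,w_i\},\qquad q_i^\top w_i>0.
\end{equation}
For orthonormal $v_1,\dots,v_k$, let
\[
P_i:=\sum_{j<i}v_jv_j^\top,\qquad P_i':=I-P_i-v_iv_i^\top .
\]
Thus $P_i$, $v_iv_i^\top$ and $P_i'$ are orthogonal projections onto three mutually orthogonal subspaces, and their sum is $I$.

\begin{lemma}\label{lem}
Let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal, and let $B\in\mathbb R^{d\times d}$ satisfy $\varepsilon:=\|B\|\le 1/2$. Then the Gram-Schmidt vectors $q_i$ of $w_i:=(I+B)v_i$ are well defined, and
\begin{equation}\label{expansion}
\big\|q_i-v_i-(P_i'B-P_iB^\top)v_i\big\|\le 22\,\varepsilon^2,\qquad 1\le i\le k.
\end{equation}
\end{lemma}

\begin{proof}
The $w_i$ are independent because $I+B$ is invertible. Fix $i$, omit it from the notation, and put $c:=v^\top q$. The three properties \eqref{gs} say that
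\[
P(q+B^\top q)=0,\qquad q=u+Bu\ \text{ for some $u$ with }P'u=0,\qquad c+q^\top Bv>0.
\]
The first two give $Pq=-PB^\top q$ and $P'q=P'Bu$, so
\begin{equation}\label{identity}
q=c\,v-PB^\top q+P'Bu .
\end{equation}
It remains to replace $c,q,u$ by $1,v,v$ on the right-hand side.

We have $\|u\|\le\|q\|/(1-\varepsilon)\le2$, so the Pythagorean theorem applied to \eqref{identity} gives $1-c^2\le\varepsilon^2+4\varepsilon^2$. The third property gives $1+c>1-\varepsilon\ge1/2$. Hence
\[
0\le 1-c\le10\varepsilon^2,\qquad \|q-v\|=\sqrt{2(1-c)}\le5\varepsilon,\qquad \|u-v\|\le\|q-v\|+\|Bu\|\le7\varepsilon .
\]
The three replacements therefore cost at most $10\varepsilon^2+5\varepsilon^2+7\varepsilon^2$.
\end{proof}

The main theorem is the case of symmetric $B$.

\begin{theorem}\label{main}
Let Assumption A hold and $0<\tau\le1/(2\gamma L)$. Then the scheme \eqref{scheme} is well defined, and for all $n\ge1$ and $1\le i\le k$,
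\begin{equation}\label{recover}
\Big\|\frac{v_{i,n}-v_{i,n-1}}{\tau}-\mathcal R_i^{n-1}-\mathcal L_i^{n-1}\Big\|\le22\,\gamma^2L^2\tau .
\end{equation}
\end{theorem}

\begin{remark}
Identity \eqref{identity} explains the factor $2$ in $\mathcal L_i$. The step $\tau\mathcal R_i$ gives $v_i$ the component $\tau\gamma P_iJv_i$ along the preceding vectors. To leading order, orthogonality to their updates requires the component $-\tau\gamma P_iJv_i$. The orthonormalization supplies the difference.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{lem} to $v_i=v_{i,n-1}$ and $B=\tau\gamma J(x_{n-1})$, for which $\|B\|\le\tau\gamma L\le1/2$. Then $q_i=v_{i,n}$, and since $B^\top=B$,
\[
(P_i'B-P_iB^\top)v_i=(I-v_iv_i^\top-2P_i)Bv_i=\tau\big(\mathcal R_i^{n-1}+\mathcal L_i^{n-1}\big).
\]
Dividing \eqref{expansion} by $\tau$ gives \eqref{recover}.
\end{proof}

\begin{remark}
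At step $n$ the proof works with any $L\ge\|J(x_{n-1})\|$, so a bound on the Hessian along the iterates is enough. If $J$ is the nonsymmetric Jacobian of a non-gradient field, the same proof gives \eqref{recover} with $\mathcal R_i+\mathcal L_i$ replaced by $\gamma(I-v_iv_i^\top)Jv_i-\gamma P_i(J+J^\top)v_i$. This is the generalized HiSD of \cite{YinSCM}.
\end{remark}

\section{Error estimates}
The error estimate \cite[Theorem 3.1]{ZZZ} now follows from the usual argument for Euler's method, which we include for completeness. Fix $T>0$, and let $\tau=T/N$ and $t_n=n\tau$.

\begin{theorem}\label{err}
Let Assumption A hold and $\tau\le1/(2\gamma L)$. Let \eqref{hisd} and \eqref{scheme} start from the same state and the same orthonormal vectors. Then
\begin{equation}\label{errbound}
\|x(t_n)-x_n\|+\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau,\qquad 1\le n\le N,
\end{equation}
where $Q$ does not depend on $\tau$, $n$ or $N$.
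\end{theorem}

\begin{proof}
Write $y=(x,v_1,\dots,v_k)$ and $|y|=\|x\|+\sum_i\|v_i\|$. Then \eqref{hisd} reads $y'=G(y)$ with $G$ locally Lipschitz. Let $\mathcal M$ be the closed submanifold on which the $v_i$ are orthonormal. The scheme maps $\mathcal M$ to itself, and Theorem \ref{main} gives
\begin{equation}\label{local}
|y_n-y_{n-1}-\tau G(y_{n-1})|\le C\tau^2,\qquad C:=22k\gamma^2L^2 .
\end{equation}
Taking $n=1$ and $\tau\to0$ with arbitrary $y_0\in\mathcal M$ shows that $G$ is tangent to $\mathcal M$. Hence $y(t)$ stays in $\mathcal M$, as is known from \cite{YinSISC}.

On $\mathcal M$ we have $\|\mathcal S\|=\beta\|F(x)\|\le\beta L(1+\|x\|)$. By Gronwall's inequality, $1+\|x(t)\|$ and $1+\|x_n\|$ are at most $(1+\|x_0\|)e^{\beta LT}$ for $t\le T$ and $n\le N$. Thus $y(t)$ exists on $[0,T]$, and both solutions lie in a ball independent of $\tau$. Let $K$ bound $|G|$ and the Lipschitz constant of $G$ on this ball. Then
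\[
|y(t_n)-y(t_{n-1})-\tau G(y(t_{n-1}))|\le K^2\tau^2/2 .
\]
Together with \eqref{local}, this shows that $e_n:=|y(t_n)-y_n|$ satisfies
\[
e_n\le(1+K\tau)e_{n-1}+(C+K^2/2)\tau^2,\qquad e_0=0 .
\]
Therefore $e_n\le(C+K^2/2)Te^{KT}\tau$.
\end{proof}

\section{Extension to constrained HiSD}
Throughout this section $\beta=\gamma=1$.

\subsection{Numerical discretization}
Let $x_0,v_{1,0},\dots,v_{k,0}$ be orthonormal. The scheme for \eqref{chisd} from \cite{CHiSD}, in the form analyzed in \cite{ZZZ}, is
\begin{equation}\label{cscheme}
\left\{
\begin{aligned}
&\tilde x_n=x_{n-1}+\tau\mathcal S^{n-1},\qquad x_n=\tilde x_n/\|\tilde x_n\|,\\
&\tilde v_{i,n}=v_{i,n-1}+\tau\mathcal R_i^{n-1},\qquad \hat v_{i,n}=\tilde v_{i,n}-(\tilde v_{i,n}^\top x_n)x_n,\\
&v_{i,n}=\operatorname{GramSchmidt}(v_{1,n},\dots,v_{i-1,n};\hat v_{i,n}),\qquad 1\le i\le k.
\end{aligned}
\right.
\end{equation}
Each $v_{j,n}$ is a linear combination of $\hat v_{1,n},\dots,\hat v_{j,n}$ and is thus orthogonal to $x_n$. Hence $\hat v_{i,n}^\top v_{j,n}=\tilde v_{i,n}^\top v_{j,n}$, and $v_{i,n}$ is the normalization of
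\[
\tilde v_{i,n}-(\tilde v_{i,n}^\top x_n)x_n-\sum_{j<i}(\tilde v_{i,n}^\top v_{j,n})v_{j,n}.
\]
So the retraction, the vector transport and the orthonormalization in \eqref{cscheme} together form a single Gram-Schmidt process, applied to $\tilde x_n,\tilde v_{1,n},\dots,\tilde v_{k,n}$.

\subsection{Recovery of constrained HiSD}
\begin{theorem}\label{cmain}
Let Assumption A hold and $0<\tau\le1/(6L)$. Then the scheme \eqref{cscheme} is well defined, and for all $n\ge1$ and $1\le i\le k$,
\begin{align*}
\frac{x_n-x_{n-1}}{\tau}&=\mathcal S^{n-1}-x_{n-1}x_{n-1}^\top F(x_{n-1})+r_{0,n},\\
\frac{v_{i,n}-v_{i,n-1}}{\tau}&=\mathcal R_i^{n-1}+\mathcal L_i^{n-1}-x_{n-1}x_{n-1}^\top J(x_{n-1})v_{i,n-1}+x_{n-1}v_{i,n-1}^\top F(x_{n-1})+r_{i,n},
\end{align*}
where $\|r_{j,n}\|\le198L^2\tau$ for $0\le j\le k$.
\end{theorem}

\begin{proof}
Evaluate all unlabeled quantities at step $n-1$, and set
\[
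B:=\tau\mathcal Sx^\top+\tau J(I-xx^\top).
\]
Then $(I+B)x=\tilde x_n$ and $(I+B)v_i=\tilde v_{i,n}$. Since $\|\mathcal S\|=\|F\|\le2L$ on the sphere, $\|B\|\le3L\tau\le1/2$. So Lemma \ref{lem} applies to the orthonormal family $x,v_1,\dots,v_k$, with remainders at most $198L^2\tau^2$. It remains to read off the leading increments.

For $x$, the two projections in the lemma are $0$ and $I-xx^\top$. As $x^\top\mathcal S=x^\top F$, the increment is
\[
(I-xx^\top)Bx=\tau(\mathcal S-xx^\top F).
\]
For $v_i$, they are $P_i+xx^\top$ and $P_i'-xx^\top$, where $P_i,P_i'$ are formed from $v_1,\dots,v_k$ as in Section \ref{sec2}. As $\mathcal S^\top v_i=-v_i^\top F$, we have $B^\top v_i=-\tau xv_i^\top F+\tau(I-xx^\top)Jv_i$. The increment is therefore
\[
(P_i'-xx^\top)Bv_i-(P_i+xx^\top)B^\top v_i=\tau\big[(P_i'-P_i)Jv_i-xx^\top Jv_i+xv_i^\top F\big].
\]
Finally, $(P_i'-P_i)Jv_i=\mathcal R_i+\mathcal L_i$.
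\end{proof}

The error estimate \cite[Theorem 4.2]{ZZZ} follows as before.

\begin{theorem}
Let Assumption A hold and $\tau=T/N\le1/(6L)$. Let \eqref{chisd} and \eqref{cscheme} start from the same orthonormal family $x_0,v_{1,0},\dots,v_{k,0}$. Then their solutions satisfy \eqref{errbound}, with $Q$ independent of $\tau$, $n$ and $N$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{err}, with $G$ the right-hand side of \eqref{chisd} and $\mathcal M$ the manifold of orthonormal families $x,v_1,\dots,v_k$. Theorem \ref{cmain} gives \eqref{local} with $C=198(k+1)L^2$. Both solutions are bounded because $\mathcal M$ is compact.
\end{proof}

\section{Concluding remarks}
A new Gram-Schmidt vector is orthogonal to the preceding updated vectors, and it lies in the span of those vectors and its own update. These two facts determine its components under $P_i$ and $P_i'$, which gives the operator $P_i'-P_i=I-v_iv_i^\top-2P_i$ of HiSD. The unit length and the sign convention then determine the remaining component. On the sphere the same reasoning applies with one more vector.

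The residual bounds in Theorems \ref{main} and \ref{cmain} are uniform in the index and in time. We make no such claim for the constant $Q$ in the error estimates, which may depend on $k$ and $T$. Our argument uses the nested spans of the Gram-Schmidt process, and it does not address two questions raised in \cite{ZZZ}: orthonormalization by the nearest-point projection, and HiSD under general equality constraints.

\end{document}
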